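# Asymptotic Minimax Errors for Viscous Moreau Envelopes by Evolution of Rays

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamilton-Jacobi-based Moreau Adaptive Descent (HJ-MAD) minimizes a nonconvex function by following the gradient of a viscous Moreau envelope, which it estimates from function values. This work studies how accurate any such estimate can be. The objective has a prescribed concave modulus of continuity, the time $t$ is fixed, and the dimension $n$ tends to infinity with viscosity $\delta=\nu/n$.

For every $\nu>0$ and every budget of $\Lambda^n$ evaluations with $\Lambda>1$, we find the limiting minimax error in the envelope over all randomized adaptive algorithms. We also find the critical $\Lambda$ at which the error in the gradient jumps to zero. A method with a bounded number of adaptive rounds comes arbitrarily close to these limits. For $L$-Lipschitz objectives, the critical $\Lambda$ is asymptotic to $L^2t/(2\nu\ln(1/\nu))$ as $\nu\to0$. The limit $\nu\to\infty$ gives the exponent $L^2t/(8\delta)$ known from dimension-free sampling.

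## 1 Introduction

Heaton, Wu Fung and Osher [7] give conditions under which gradient descent on Moreau envelopes converges to the global minimum value of a continuous function. Their theorem uses exact proximals. Their implementation, HJ-MAD, replaces the envelope by the solution $u^\delta$ of a viscous Hamilton-Jacobi (HJ) equation and estimates $\nabla u^\delta$ from Gaussian samples. They observe that large times call for many samples, and they leave efficiency to future work.

We ask how far this estimation step can be improved. The sharpest earlier result we know of [19] gives the cost of sampling the associated Gibbs measure for Lipschitz objectives, in the worst case over all dimensions. HJ-MAD raises three further questions. Its objectives need not be Lipschitz. It needs $u^\delta$ to be close to the Moreau envelope, which ties the viscosity to the dimension. And its budget may be too small for an accurate estimate, in which case one wants the best attainable error. One formula answers all three.

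**Contribution.** For objectives with a concave modulus of continuity, in the limit $n\to\infty$ with $n\delta$ and $t$ fixed, we do the following.

- ▸ Determine the minimax error for $u^\delta$ at every exponential budget.
- ▸ Determine the critical exponent for estimating $\nabla u^\delta$.
- ▸ Match the lower bounds with Ray Evolution, an algorithm analyzed through a weighted heat estimate on the sphere.
- ▸ Derive simpler formulas for large $n\delta$ and, in the Lipschitz case, for small $n\delta$.

## 2 Minimax Error

For $f\colon\mathbb R^n\to\mathbb R$ and $Y\sim\mathcal N(x,\delta t\,\mathrm{Id})$, the viscous envelope and its gradient are

$$
u^\delta(x,t)=-\delta\ln\mathbb E\big[e^{-f(Y)/\delta}\big],\qquad
\nabla u^\delta(x,t)=\frac1t\left(x-\frac{\mathbb E[Ye^{-f(Y)/\delta}]}{\mathbb E[e^{-f(Y)/\delta}]}\right).\tag{1}
$$

We first quantify continuity.

**Assumption 2.1.** The modulus $\Omega\colon[0,\infty)\to[0,\infty)$ is continuous, concave, nondecreasing and not identically zero, with $\Omega(0)=0$. The objective lies in

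$$\mathcal F_n\triangleq\{f:\ |f(y)-f(z)|\le\Omega(\|y-z\|)\ \text{ for all }y,z\in\mathbb R^n\}.$$

Next we couple viscosity and dimension.

**Assumption 2.2.** The numbers $t,\nu>0$ are fixed, and $\delta=\nu/n$.

It is convenient to write the base $\Lambda>1$ of the budget as $\sec\theta$, with $\theta\in(0,\pi/2)$.

**Definition 2.1.** Consider randomized algorithms that make at most $\sec^n\theta$ adaptive evaluations of $f$, anywhere in $\mathbb R^n$. All other computation is free. The minimax error $\mathrm{err}_n(\theta)$ is the infimum of those $\varepsilon$ for which one such algorithm estimates $u^\delta(x,t)$ within $\varepsilon$, with probability at least $2/3$, for every $f\in\mathcal F_n$. The error $\mathrm{err}^\nabla_n(\theta)$ is defined likewise for $\nabla u^\delta(x,t)$ in the Euclidean norm.

Set $\bar r\triangleq\sqrt{\nu t}$ and define

$$
j(r)\triangleq\frac{r^2-\bar r^2}{2t}-\nu\ln\frac r{\bar r},\qquad
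I(\theta)\triangleq-\nu\ln\cos\theta,\qquad
D(r,s,\varphi)\triangleq\sqrt{r^2+s^2-2rs\cos\varphi}.
$$

Here $j\ge0$ measures how unlikely a Gaussian radius is, and $j(\bar r)=0$. The function $I$ does the same for a latitude on the sphere, and $D$ is the distance between points at radii $r,s$ separated by an angle $\varphi$. Define the *angular modulus*

$$
W(\varphi)\triangleq\sup_{s>0}\ \inf_{r>0}\ \big[j(r)+\Omega(D(r,s,\varphi))-j(s)\big],\qquad 0\le\varphi\le\pi,\tag{2}
$$

and set

$$
\Gamma(\theta)\triangleq\sup_{0\le\varphi<\pi/2-\theta}\big[W(\varphi)-I(\theta+\varphi)\big]_+,\qquad
\theta_\star\triangleq\sup_{0\le\varphi<\pi/2}\big[\arccos e^{-W(\varphi)/\nu}-\varphi\big].\tag{3}
$$

Lemma A.1 shows that $0<\theta_\star<\pi/2$, and that $\Gamma(\theta)>0$ exactly when $\theta<\theta_\star$.

**Theorem 2.1 (Minimax Error).** *If Assumptions 2.1 and 2.2 hold, then for every $\theta\in(0,\pi/2)$,*

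$$\lim_{n\to\infty}\mathrm{err}_n(\theta)=\tfrac12\,\Gamma(\theta).$$

*Moreover, there is $\kappa>0$, depending only on $\Omega,t,\nu$, such that*

$$\liminf_{n\to\infty}\mathrm{err}^\nabla_n(\theta)\ge\kappa\quad\text{if }\theta<\theta_\star,\qquad\qquad\lim_{n\to\infty}\mathrm{err}^\nabla_n(\theta)=0\quad\text{if }\theta>\theta_\star.$$

## 3 Connections to a Planar Hopf-Lax Formula

Formula (3) comes from a problem in two dimensions. For a unit vector $v\in\mathbb R^n$, let

$$\xi_v(y)\triangleq\big(\langle v,y\rangle,\ \|y-\langle v,y\rangle v\|\big),\qquad e_\beta\triangleq(\sin\beta,\cos\beta).$$

Then $\xi_v(y)=\|y\|e_\beta$, where $\beta\in[-\pi/2,\pi/2]$ is the *latitude* of $y$ with respect to the pole $v$. On the upper half-plane, the Gaussian cost is

$$J(re_\beta)\triangleq j(r)+I(\beta),\qquad\text{that is,}\qquad J(\xi)=\frac{\|\xi\|^2}{2t}-\nu\ln\xi_2+\text{const}.\tag{4}$$

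This is the quadratic cost of the Hopf-Lax formula plus an entropy term. Apart from the positive part, $\Gamma(\theta)$ is the supremum of $\inf_r[j(r)+\Omega(\|a-re_\theta\|)]-J(a)$ over points $a$ of latitude at least $\theta$.

Each point $a=se_{\theta+\varphi}$ gives a pair of hard objectives at $x=0$:

$$
f_0(y)\triangleq\Omega\big(D(\|y\|,s,\varphi)\big),\qquad
f_v(y)\triangleq\min\big\{f_0(y),\ \Omega(\|\xi_v(y)-a\|)\big\}.\tag{5}
$$

The radial background $f_0$ hides the well of $f_v$ at every latitude up to $\theta$. For random $v$, reaching a higher latitude takes about $\sec^n\theta$ evaluations.

**Remark 3.1.** For $\Omega(\rho)=L\rho$ and $\varphi>0$, both objectives satisfy Assumptions 2.1 and 2.2 of [7]. They are continuous and coercive, and $f_0$ is a strictly convex function of $\|y\|$. Below the level $Ls\sin\varphi$, the function $f_v$ is $L$ times the distance to its set of minimizers.

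The formula simplifies at both ends of the range of $\nu$. Note that the budget $\sec^n\theta$ equals $e^{c/\delta}$ with $c=I(\theta)$.

**Theorem 3.1 (Limiting Regimes).** *Let Assumptions 2.1 and 2.2 hold.*

*i) For every $\nu$, with $c=I(\theta)$,*

$$\Gamma(\theta)\le\Gamma_\infty(c)\triangleq\sup_{\rho\ge0}\left[\Omega(\rho)-\frac{(\rho+\sqrt{2tc})^2}{2t}\right]_+,\qquad
I(\theta_\star)\le c_\infty\triangleq\frac1{2t}\Big(\sup_{\rho\ge0}\big[\sqrt{2t\Omega(\rho)}-\rho\big]\Big)^2.$$

*Both bounds are attained in the limit $\nu\to\infty$, with $c$ held fixed in the first.*

*ii) If $\Omega(\rho)=L\rho$, then as $\nu\to0$ with $\theta$ fixed,*

$$\Gamma(\theta)\to\frac{L^2t}{2}\cos\theta,\qquad\qquad\sec\theta_\star\sim\frac{L^2t}{2\nu\ln(1/\nu)}.$$

## 4 Ray Evolution

The algorithm integrates along rays from $x$ and adapts only their directions. Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^n$, and let $P_\tau=e^{\tau\Delta_{\mathbb S}}$ be the heat semigroup. Let $p$ be the density of $\|Y-x\|$. Given a mesh size $\ell$ and radii $r_1,\dots,r_M$, define

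$$q_m(v)\triangleq\ell\sum_{i=1}^M r_i^m\,p(r_i)\,e^{-f(x+r_iv)/\delta},\qquad m\in\{0,1\}.$$

Round $k$ has $R$ directions $v_k^i$ with weights $a_k^i$. We write $\mu_k(\chi)\triangleq\sum_i a_k^i\chi(v_k^i)$.

> **Algorithm 1: Ray Evolution** $(R,M,K)$
>
> 1. Set $\ell=M^{-1/2}$ and $h=1/(n\sqrt K)$.
> 2. Draw $r_i$ uniformly from $((i-1)\ell,i\ell]$, independently for $i=1,\dots,M$.
> 3. Draw $v_0^1,\dots,v_0^R$ independently from $\sigma$, with weights $1/R$.
> 4. **For** $k=0,\dots,K-1$:
>    - Set $b_k(v)=\dfrac1{2\mu_k(1)}+\dfrac{q_0(v)}{2\mu_k(q_0)}$.
>    - Independently for each $i\le R$, choose a parent $l$ with probability $a_k^lb_k(v_k^l)$, draw $v_{k+1}^i\sim P_h(v_k^l,\cdot)$, and set $a_{k+1}^i=1/(Rb_k(v_k^l))$.
> 5. **Return** $\ \hat u=-\delta\ln\max_{0\le k\le K}\mu_k(q_0)\ $ and $\ \hat g=-\dfrac{\mu_K(v\,q_1)}{t\,\mu_K(q_0)}$.

On average, half of the parents are chosen by their weight under $\sigma$ and half by their Gibbs weight. The method makes $(K+1)RM$ evaluations in $K+1$ parallel rounds.

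**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\eta>0$. There is $K=K(\Omega,t,\nu,\eta)$ with the following property. Given $\theta\in(0,\pi/2)$ and $\varepsilon>0$, run Algorithm 1 with $R=\lceil e^{2\eta n}\sec^n\theta\rceil$ and $M=\lceil e^{\eta n}\rceil$. With probability tending to one as $n\to\infty$, uniformly over $f\in\mathcal F_n$,*

$$-\varepsilon\le\hat u-u^\delta(x,t)\le\Gamma(\theta)+\varepsilon,$$

*and, if $\theta\ge\theta_\star$, also $\|\hat g-\nabla u^\delta(x,t)\|\le\varepsilon$.*

## 5 Gradient Estimation in HJ-MAD

**Gaussian Sampling.** HJ-MAD replaces the expectations in (1) by sample averages. Take $f(y)=Ly_1$, so that $\nabla u^\delta=(L,0,\dots,0)$. With probability tending to one, all of $e^{c/\delta}$ Gaussian samples satisfy $|Y_1-x_1|\le\sqrt{2tc}+o(1)$, and so does every weighted average of them. The gradient error is then at least $L-\sqrt{2c/t}-o(1)$.

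This estimator therefore needs $c\ge L^2t/2$, whatever the value of $\nu$. The optimal exponent $I(\theta_\star)$ is at most $L^2t/8$, and it is asymptotic to $\nu\ln(1/\nu)$ as $\nu\to0$. The ratio of the two exponents is unbounded.

**Choice of Viscosity.** The parameter $\nu$ also governs the bias. For $f=L\|\cdot\|$, the Moreau envelope vanishes at the origin, whereas Lemma A.2 gives $u^\delta(0,t)\to\min_r[Lr+j(r)]\in(0,L\sqrt{\nu t}\,]$. Small $\nu$ is thus the regime in which HJ-MAD is meant to imitate the exact method.

**Limitations.** The results concern the worst case over $\mathcal F_n$ for one envelope or gradient, and not an entire optimization run. They ignore factors $e^{o(n)}$ in the budget and leave the gradient error at $\theta=\theta_\star$ open. The limits in $\nu$ are taken after $n\to\infty$. We have not optimized $K$ and make no claim about practical performance.

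## 6 Related Works

**Query Complexity.** The closest work is [19]. It shows that exact sampling from a Lipschitz tilt of a Gaussian has dimension-free query complexity of order $(1+\sqrt B)e^{B/8}$, where $B=L^2t/\delta$ in our units. The constant $1/8$ is due to that work, which is also sharper than ours in resolving the prefactor. In Theorem 2.1, that exponent corresponds to a linear modulus, vanishing error and $\nu\to\infty$. To our knowledge, the exact dependence on dimension and the error below the critical budget are new even for Lipschitz objectives, as is the treatment of general moduli.

Hiding mass in a random cap is an established way to prove lower bounds (see, e.g., [18]). Rates for log-partition estimation in fixed dimension appear in [9], and densities with bounded ratios are treated in [11].

**HJ-Based Proximals.** The estimator of [7] was developed further in [15] and used for global optimization in [17]. For convex Lipschitz objectives, [6] bounds its sampling error using the factor $e^{2L^2t/\delta}$. The iteration at fixed viscosity is analyzed in [13]. The linear example in Section 5 is an instance of the sample size threshold for importance sampling [3].

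**Particle Methods and Heat Estimates.** Algorithm 1 combines spherical-radial integration [12], weighted ensembles [10] and defensive mixtures [8]. The use of HJ subsolutions to control the variance of splitting methods comes from [5]. Lemma A.3 follows the methods of Nash [14] and Davies [4], with a weight chosen to match the sharp Sobolev constant.

## 7 Examples

For $L$-Lipschitz objectives and $N=\sec^n\theta$ evaluations, Theorems 2.1 and 3.1 give the limiting minimax errors

$$\frac{L^2t}{4N^{1/n}}\quad(\nu\to0),\qquad\qquad\frac L2\left(\frac{Lt}2-\sqrt{2t\delta\ln N}\right)_+\quad(\nu\to\infty).$$

The first has the dependence on $N$ of a grid search, and the second does not involve the dimension. Formula (3) describes the whole transition between them. The table evaluates $c_\infty$, the limit of the critical exponent as $\nu\to\infty$, for three classes.

| Class | $\Omega(\rho)$ | $c_\infty$ |
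|---|---|---|
| Lipschitz | $L\rho$ | $L^2t/8$ |
| Hölder of order $1/2$ | $H\sqrt\rho$ | $\frac9{32}H^{4/3}t^{1/3}$ |
| Lipschitz with oscillation $A\le L^2t/2$ | $\min(L\rho,A)$ | $(\sqrt{2tA}-A/L)^2/(2t)$ |

## 8 Conclusion

When the viscosity is proportional to $1/n$, the best attainable accuracy for the viscous Moreau envelope reduces to a variational problem in the plane. The lower bound uses a single well hidden in a radial background. The upper bound shows that no objective with the same modulus of continuity is harder at the exponential scale. It remains to find the corresponding formula under additional structure, such as weak convexity.

## A Proofs

Assumptions 2.1 and 2.2 hold throughout, and we translate so that $x=0$. Concavity makes $\Omega$ subadditive with at most linear growth. Constants $C$ depend only on $\Omega,t,\nu$. Terms $o(\cdot)$ refer to $n\to\infty$ and are uniform in $f$, in directions, and in the radii drawn by Algorithm 1. Unlabeled integrals are taken with respect to $\sigma$.

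We begin with the elementary properties of (2) and (3).

**Lemma A.1.** *There is $\overline W<\infty$ such that $\Omega(\bar r\sin\varphi)\le W(\varphi)\le\overline W$ on $[0,\pi]$. The function $\Gamma$ is continuous, $0<\theta_\star<\pi/2$, and $\Gamma(\theta)>0$ if and only if $\theta<\theta_\star$.*

*Proof.* For the lower bound, take $s=\bar r$ and use $j\ge0$ and $D\ge s\sin\varphi$. For the upper bound, take $r=\bar r$ and $\overline W=\sup_s[\Omega(s+\bar r)-j(s)]$.

Let $\bar\theta=\arccos e^{-\overline W/\nu}<\pi/2$. Then

$$\Gamma(\theta)=\sup_{0\le\varphi\le\pi}\big[W(\varphi)-I(\min(\theta+\varphi,\bar\theta))\big]_+,$$

which is Lipschitz in $\theta$. Clearly $\theta_\star\le\bar\theta$. Near zero, $W(\varphi)$ is at least a positive multiple of $\varphi$, so $\arccos e^{-W(\varphi)/\nu}$ is at least a positive multiple of $\sqrt\varphi$. Hence $\theta_\star>0$. Finally, $W(\varphi)>I(\theta+\varphi)$ is equivalent to $\theta+\varphi<\arccos e^{-W(\varphi)/\nu}$. ∎

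The next lemma uses Laplace's method to move the problem to the sphere. Define

$$\bar f(v)\triangleq\min_{r>0}[f(rv)+j(r)],\qquad Q_m(v)\triangleq\int_0^\infty r^mp(r)e^{-f(rv)/\delta}\,dr,\qquad Z\triangleq\int Q_0.$$

Then $u^\delta(0,t)=-\delta\ln Z$ and $\nabla u^\delta(0,t)=-(tZ)^{-1}\int vQ_1$.

**Lemma A.2.** *Let $M=\lceil e^{\eta n}\rceil$ with $\eta>0$ fixed. There are $0<r_-<r_+$, depending only on $\Omega,t,\nu$, such that the following hold for $m\in\{0,1\}$.*

*i) $|\bar f(v)-\bar f(v')|\le W(\angle(v,v'))$.*

*ii) Both $Q_0(v)$ and $q_0(v)$ equal $\exp(-\bar f(v)/\delta+o(n))$.*

*iii) Radii outside $[r_-,r_+]$ contribute $o(Q_0(v))$ to $Q_m(v)$ and $o(q_0(v))$ to $q_m(v)$.*

*iv) $\mathbb E|q_m(v)-Q_m(v)|=o(Q_0(v))$.*

*Proof.* We have $f(rv)+j(r)-f(\bar rv)\ge j(r)-\Omega(r+\bar r)$, and the right side tends to infinity as $r\to0$ or $r\to\infty$. So the minimum defining $\bar f$ is attained. Since $\bar f(v)\le f(\bar rv)$,

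$$H_v(r)\triangleq f(rv)+j(r)-\bar f(v)\ge\max\{0,\ j(r)-\Omega(r+\bar r)\}.$$

Choose $r_\pm$ so that the right side is at least $1$ outside $[r_-,r_+]$.

For i), let $s$ attain $\bar f(v)$ and let $\varphi=\angle(v,v')$. Then

$$\bar f(v')\le f(sv)+\inf_r\big[j(r)+\Omega(D(r,s,\varphi))\big]\le\bar f(v)+W(\varphi).$$

By Stirling's formula, $p(r)=\alpha_nr^{-1}e^{-j(r)/\delta}$ with $\ln\alpha_n=o(n)$. The lower bound on $H_v$ gives $r^{-1}e^{-H_v(r)/\nu}\le Ce^{-r}$. Therefore

$$p(r)\,e^{-(f(rv)-\bar f(v))/\delta}=\frac{\alpha_n}re^{-nH_v(r)/\nu}\le C\alpha_ne^{-r}e^{-(n-1)H_v(r)/\nu}.\tag{6}$$

The integral of $(1+r)e^{-r}$ and its Riemann sums of mesh $\ell\le1$ are bounded by a constant. This proves the upper bounds in ii).

The functions $H_v$ are equicontinuous on $[r_-,r_++1]$, and each vanishes somewhere in $[r_-,r_+]$. Given $\varepsilon>0$, each is therefore at most $\varepsilon$ on a subinterval whose length is independent of $f,v,n$. Restricting the integral and the sum to that subinterval proves the lower bounds in ii).

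Part iii) follows from ii) and (6), because the last factor in (6) is at most $e^{-(n-1)/\nu}$ outside $[r_-,r_+]$.

For iv), note that $\mathbb Eq_m$ is the integral $Q_m$ truncated at $\sqrt M$, so the bias is $o(Q_0)$ by iii). Independence of the radii, (6) and ii) give

$$\operatorname{Var}q_m(v)\le\ell\int_0^\infty\big(r^mp(r)e^{-f(rv)/\delta}\big)^2dr\le e^{-\eta n/2+o(n)}Q_0(v)^2.\qquad∎$$

The following estimate is the main tool. It uses the sharp Sobolev inequality [1, 2]: on the unit sphere of dimension $d\ge3$ with its uniform probability measure, every $U\in H^1$ satisfies

$$\|U\|_{2d/(d-2)}^2\le\|U\|_2^2+\frac4{d(d-2)}\|\nabla U\|_2^2.\tag{7}$$

**Lemma A.3.** *Let $d=n-1\ge10$, and let $g$ be a positive continuous probability density on $\mathbb S$. Let $\psi\colon\mathbb S\to[0,\pi/2)$ be $1$-Lipschitz for the angular distance, and set $w=\cos^{n+1}\psi$. If $gw\le1$, then for all $\tau\ge0$ and all $\tau>0$, respectively,*

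$$\int(P_\tau g)^2\,w\le7\qquad\text{and}\qquad\int(P_\tau g)^2\le\big(1-e^{-(d-2)\tau}\big)^{-d/2}.$$

*Proof.* Put $g_\tau=P_\tau g$, $U=g_\tau\sqrt w$, $A(\tau)=\|U\|_2^2$ and $X=\|U\|_{2d/(d-2)}^2$. The function $A$ is continuous on $[0,\infty)$. For $\tau>0$, integration by parts gives

$$A'=-2\int\big(w\|\nabla g_\tau\|^2+g_\tau\langle\nabla w,\nabla g_\tau\rangle\big)=-2\int\|\nabla U\|^2+\frac12\int U^2\|\nabla\ln w\|^2.\tag{8}$$

Almost everywhere,

$$\|\nabla\ln w\|^2\le(d+2)^2\tan^2\psi=(d+2)^2\big(w^{-2/(d+2)}-1\big).$$

Since $w=U^2/g_\tau^2$ and $\int g_\tau=1$, Hölder's inequality gives

$$\int U^2w^{-2/(d+2)}=\int U^{2d/(d+2)}g_\tau^{4/(d+2)}\le X^{d/(d+2)}.\tag{9}$$

Combining these bounds with (7),

$$2A'\le-(6d+4)A+\big[(d+2)^2X^{d/(d+2)}-d(d-2)X\big].$$

The bracket is largest at $X_\star=\big(\frac{d+2}{d-2}\big)^{(d+2)/2}\le e^3$, where it equals $2(d-2)X_\star$. Thus $A'\le-(3d+2)A+(d-2)e^3$, which is negative when $A\ge7$. As $A(0)=\int g^2w\le1$, the first bound follows.

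For the second bound, repeat the computation with $w\equiv1$. Now (9) reads $X\ge A^{1+2/d}$, and (7) and (8) give $2A'\le-d(d-2)(A^{1+2/d}-A)$. So $y=A^{-2/d}$ satisfies $y'\ge(d-2)(1-y)$, and $y(\tau)\ge1-e^{-(d-2)\tau}$. ∎

The quantity $\Gamma$ enters through the choice of $\psi$.

**Lemma A.4.** *Let $n\ge11$, $\theta\in(0,\pi/2)$, $\varepsilon\in[0,1]$, $K\ge1$ and $h=1/(n\sqrt K)$. Let $g$ be a positive continuous probability density on $\mathbb S$ such that $G=\delta\ln g$ satisfies*

$$G(v')-G(v)\le W(\angle(v,v'))+\varepsilon\qquad\text{for all }v,v'.$$

*Set $\lambda=e^{-(\Gamma(\theta)+\varepsilon)/\delta}$. Then, with $V=Ce^{CnK^{-1/4}}\sec^n\theta$,*

$$\int(P_{Kh}g)^2\le V\qquad\text{and}\qquad\int\frac{P_h[(P_\tau g)^2]}{1+g/\lambda}\le V\quad\text{for all }\tau\ge0.$$

*Proof.* The first bound follows from Lemma A.3, because $(d-2)Kh\ge\sqrt K/2$. For the second, we build a weight (Step 1), compare it with $1/(1+g/\lambda)$ (Step 2), and control its change over time $h$ (Step 3).

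**Step 1.** Let $I^{-1}$ be the inverse of $I$ on $[0,\pi/2)$, and define

$$\psi(v)\triangleq\max_{v'\in\mathbb S}\big[I^{-1}(G_+(v'))-\angle(v,v')\big],\qquad w\triangleq\cos^{n+1}\psi.$$

The function $\psi$ is $1$-Lipschitz. Since $\min G\le0$, we have $G\le\overline W+1$, so $0\le\psi\le I^{-1}(\overline W+1)<\pi/2$. Taking $v'=v$ shows $G\le I(\psi)$, which means $g\le\sec^n\psi$. Hence $gw\le1$, and Lemma A.3 applies.

**Step 2.** We claim that

$$I(\psi(v))\le I(\theta)+\big(G(v)+\Gamma(\theta)+\varepsilon\big)_+.\tag{10}$$

This is clear if $\psi(v)\le\theta$. Otherwise, let $v'$ attain the maximum and put $\varphi=\angle(v,v')$. Then $\psi(v)+\varphi<\pi/2$ and $G(v')=I(\psi(v)+\varphi)$. By the hypothesis, the definition of $\Gamma$ and the convexity of $I$,

$$
\begin{aligned}
G(v)+\Gamma(\theta)+\varepsilon&\ge I(\psi(v)+\varphi)-W(\varphi)+\Gamma(\theta)\\
&\ge I(\psi(v)+\varphi)-I(\theta+\varphi)\\
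&\ge I(\psi(v))-I(\theta).
\end{aligned}
$$

This proves (10). Dividing by $\delta$ and exponentiating gives $\sec^n\psi\le(1+g/\lambda)\sec^n\theta$. Since $\sec\psi\le C$,

$$\frac1{1+g/\lambda}\le Cw\sec^n\theta.\tag{11}$$

**Step 3.** Fix $v\in\mathbb S$ and let $\rho(z)=(\|z-v\|^2+nh)^{1/2}$. On the sphere, $\Delta_{\mathbb S}\|z-v\|^2=2d\langle z,v\rangle\le2n$. Hence $\Delta_{\mathbb S}\rho\le\sqrt{n/h}$, and also $\|\nabla\rho\|\le1$. For $\zeta>0$, it follows that $\Delta_{\mathbb S}e^{\zeta\rho}\le(\zeta\sqrt{n/h}+\zeta^2)e^{\zeta\rho}$. Grönwall's inequality then gives

$$P_h[e^{\zeta\rho}](v)\le\exp\big(2\zeta\sqrt{nh}+\zeta^2h\big).$$

Because $\psi$ is bounded away from $\pi/2$, the function $\ln w$ is $Cn$-Lipschitz for the Euclidean distance. So $w(z)\le w(v)e^{\zeta\rho(z)}$ with $\zeta=Cn$, and $P_hw\le e^{CnK^{-1/4}}w$. By (11), the symmetry of $P_h$ and Lemma A.3,

$$\int\frac{P_h[(P_\tau g)^2]}{1+g/\lambda}\le C\sec^n\theta\int(P_\tau g)^2\,P_hw\le V.\qquad∎$$

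These estimates control the variance of each round of the algorithm.

**Proof of Theorem 4.1.** We bound the increments of a martingale (Step 1), then treat the envelope (Step 2) and the gradient (Step 3).

**Step 1.** Condition on the radii and set $g=q_0/\int q_0$. By Lemma A.2 i) and ii), Lemma A.4 applies for large $n$ with a deterministic $\varepsilon=\varepsilon_n\to0$. Choose $K$ so that $CK^{-1/4}\le\eta$. Then $V/R\le Ce^{-\eta n}$.

Write $\mathbb E_k$ for expectation given the history through round $k$. The children in round $k+1$ are conditionally independent and identically distributed. Hence, for any bounded vector-valued $\chi$,

$$\mathbb E_k\,\mu_{k+1}(\chi)=\mu_k(P_h\chi),\qquad
\mathbb E_k\|\mu_{k+1}(\chi)-\mu_k(P_h\chi)\|^2\le\frac1R\,\mu_k\!\left(\frac{P_h\|\chi\|^2}{b_k}\right).\tag{12}$$

In particular, $\mathbb E\mu_k(\chi)=\int\chi$ for every $k$. With $B_k\triangleq\max\{\mu_k(1),\mu_k(g)/\lambda\}$, the definition of $b_k$ gives

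$$\frac1{b_k}\le\frac{2B_k}{1+g/\lambda}.$$

Let $\Phi$ satisfy $\|\Phi\|\le g$, and set $S_k=\mu_k(P_{(K-k)h}\Phi)$. Then $S_K=\mu_K(\Phi)$, and Lemma A.4 gives $\mathbb E\|S_0-\int\Phi\|\le\sqrt{V/R}$. By (12),

$$\mathbb E_k\|S_{k+1}-S_k\|\le\sqrt{2B_kT_k/R},\qquad T_k\triangleq\mu_k\!\left(\frac{P_h[(P_{(K-k-1)h}g)^2]}{1+g/\lambda}\right).$$

Lemma A.4 gives $\mathbb ET_k\le V$. For any event $E_k$ determined by the history through round $k$, the Cauchy–Schwarz inequality now yields

$$\mathbb E\big[\|S_{k+1}-S_k\|\mathbf 1_{E_k}\big]\le\sqrt{2\,\mathbb E[B_k\mathbf 1_{E_k}]\,V/R}.\tag{13}$$

**Step 2.** Take $\Phi=g$ and $E_k=\{\mu_k(g)\le\lambda/2\}$. On $E_k$ we have $B_k\le\mu_k(1)+1$, so $\mathbb E[B_k\mathbf 1_{E_k}]\le2$. Let $E=\bigcap_{k=0}^KE_k$. Since $\lambda\le1$, we have $|\mu_K(g)-1|\ge1/2$ on $E$. Summing (13),

$$\tfrac12\mathbb P(E)\le\mathbb E\big[|\mu_K(g)-1|\mathbf 1_E\big]\le(2K+1)\sqrt{V/R}\to0.$$

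Markov's inequality also gives $\mathbb P(\max_k\mu_k(g)>n)\le(K+1)/n$. So $\lambda/2\le\max_k\mu_k(g)\le n$ with probability tending to one. By Lemma A.2 ii),

$$\hat u=u^\delta(0,t)-\delta\ln\max_k\mu_k(g)+o(1).$$

The first claim follows, because $\delta\ln n\to0$ and $-\delta\ln(\lambda/2)\to\Gamma(\theta)$.

**Step 3.** If $\theta\ge\theta_\star$, then $\Gamma(\theta)=0$, so $\mathbb EB_k\le2/\lambda=e^{o(n)}$. Taking $E_k$ to be the whole space in (13) gives $\mathbb E\|\mu_K(\Phi)-\int\Phi\|\to0$.

By Lemma A.2 iii), $q_1\le(r_++1)q_0$ for large $n$. We may therefore take both $\Phi=g$ and $\Phi=vq_1/\big((r_++1)\int q_0\big)$, which shows that

$$\hat g+\frac{\int vq_1}{t\int q_0}\to0\quad\text{in probability.}$$

Now average over the radii. Lemma A.2 iv) gives $\mathbb E\int|q_m-Q_m|=o(Z)$, and iii) gives $\int Q_1\le(r_++1)Z$. Hence $\int vq_1/\int q_0-Z^{-1}\int vQ_1\to0$ in probability. This proves the second claim. ∎

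It remains to prove the lower bounds and combine the two sides.

**Proof of Theorem 2.1.** We apply Theorem 4.1 (Step 1), show that the objectives in (5) cannot be distinguished (Step 2), and separate their envelopes (Step 3) and their gradients (Step 4).

**Step 1.** Choose $\theta'\in(0,\theta)$, and define $\eta>0$ by $e^{4\eta}\sec\theta'=\sec\theta$. For large $n$, the algorithm of Theorem 4.1 with parameters $\theta',\eta$ uses at most $\sec^n\theta$ evaluations. The estimate $\hat u-\Gamma(\theta')/2$ shows that $\limsup_n\mathrm{err}_n(\theta)\le\Gamma(\theta')/2$. Let $\theta'\uparrow\theta$ and use the continuity of $\Gamma$. If $\theta>\theta_\star$, the choice $\theta'=\theta_\star$ also gives $\mathrm{err}_n^\nabla(\theta)\to0$.

**Step 2.** The lower bounds are needed only for $\theta<\theta_\star$. Fix $\vartheta\in(\theta,\theta_\star)$. Choose $s>0$ and $0\le\varphi<\pi/2-\vartheta$ such that

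$$\Gamma_0\triangleq\inf_r\big[j(r)+\Omega(D(r,s,\varphi))\big]-j(s)-I(\vartheta+\varphi)>0.$$

By (2) and (3), $\Gamma_0$ can be taken arbitrarily close to $\Gamma(\vartheta)$. Define $f_0$ and $f_v$ by (5), with $a=se_{\vartheta+\varphi}$. Both $D(\|y\|,s,\varphi)$ and $\|\xi_v(y)-a\|$ are $1$-Lipschitz in $y$. Since $\Omega$ is nondecreasing and subadditive, $f_0,f_v\in\mathcal F_n$.

If $y$ has latitude $\beta\le\vartheta$, then $\vartheta+\varphi-\beta\in[\varphi,\pi)$, and so

$$\|\xi_v(y)-a\|=D(\|y\|,s,\vartheta+\varphi-\beta)\ge D(\|y\|,s,\varphi).$$

Thus $f_v=f_0$ at these points and at the origin.

Let $v\sim\sigma$. The latitude of a fixed $y\ne0$ has density $\alpha_n'\cos^{n-2}\beta$ with $\ln\alpha_n'=o(n)$. It therefore exceeds $\vartheta$ with probability at most $e^{o(n)}\cos^n\vartheta$. Run any admissible algorithm on $f_0$ and on $f_v$ with the same random seed. Its queries on $f_0$ are independent of $v$. By a union bound, the two runs coincide except with probability

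$$e^{o(n)}\sec^n\theta\,\cos^n\vartheta\to0.$$

If the algorithm succeeds with probability at least $2/3$ on each objective, then for large $n$ there is a positive probability that one output is accurate for both. Its error tolerance is therefore at least half the distance between the two true answers. By rotational symmetry, this distance does not depend on $v$.

**Step 3.** Write $u_0,u_v$ for the two envelopes at $(0,t)$, and $Z_0,Z_v$ for the corresponding normalizing constants. Lemma A.2 ii) gives

$$u_0=\inf_r\big[j(r)+\Omega(D(r,s,\varphi))\big]+o(1).$$

The directions with latitude in $[\vartheta+\varphi-1/n,\ \vartheta+\varphi]$ have measure at least $e^{-o(n)}\cos^n(\vartheta+\varphi)$. Taking the radius $s$ shows that $\bar f_v\le j(s)+\Omega(s/n)$ on these directions. Hence

$$u_v\le j(s)+I(\vartheta+\varphi)+o(1),\qquad\text{and so}\qquad u_0-u_v\ge\Gamma_0-o(1).$$

By Step 2, $\liminf_n\mathrm{err}_n(\theta)\ge\Gamma_0/2$. Let $\Gamma_0\to\Gamma(\vartheta)$ and then $\vartheta\downarrow\theta$. Together with Step 1, this proves the first claim.

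**Step 4.** Since $f_0$ is radial, $\mathbb E[Ye^{-f_0(Y)/\delta}]=0$, and its viscous gradient at the origin vanishes. The difference $e^{-f_v/\delta}-e^{-f_0/\delta}$ is nonnegative, and it vanishes unless $\langle v,y\rangle>\|y\|\sin\vartheta$. Therefore

$$
\begin{aligned}
\mathbb E\big[\langle v,Y\rangle e^{-f_v(Y)/\delta}\big]&=\mathbb E\big[\langle v,Y\rangle\big(e^{-f_v(Y)/\delta}-e^{-f_0(Y)/\delta}\big)\big]\\
&\ge r_-\sin\vartheta\,\Big(\mathbb E\big[\mathbf 1_{\{\|Y\|\ge r_-\}}e^{-f_v(Y)/\delta}\big]-Z_0\Big).
\end{aligned}
$$

The last expectation is $(1-o(1))Z_v$ by Lemma A.2 iii), and $Z_0/Z_v\to0$ by Step 3. The two gradients thus differ by at least $r_-\sin\vartheta/t-o(1)$. Apply Step 2 and let $\vartheta\uparrow\theta_\star$. This gives the second claim with $\kappa=r_-\sin\theta_\star/(2t)$. ∎

## B Derivation of the Limiting Formulas

**Proof of Theorem 3.1 i).** We use a finite-dimensional form of the gradient flow argument in [16]. The function $J$ in (4) is $1/t$-strongly convex on the upper half-plane, has compact sublevel sets there, and attains its minimum $0$ at $\bar re_0$. Hence $\|\nabla J\|^2\ge2J/t$. Along the flow $\dot\xi=-\nabla J(\xi)$, this gives

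$$-\frac{d}{d\tau}\sqrt{2tJ(\xi)}\ge\|\dot\xi\|.$$

The flow from $a=se_{\theta+\varphi}$ converges to $\bar re_0$, so it meets the ray of latitude $\theta$ at some point $re_\theta$. With $\rho=\|a-re_\theta\|=D(r,s,\varphi)$, we obtain

$$\sqrt{2tJ(a)}\ge\rho+\sqrt{2t(j(r)+c)},\qquad\text{so}\qquad J(a)\ge j(r)+\frac{(\rho+\sqrt{2tc})^2}{2t}.$$

Thus $j(r)+\Omega(\rho)-J(a)\le\Gamma_\infty(c)$. Taking the supremum over $s$ and $\varphi$ gives $\Gamma(\theta)\le\Gamma_\infty(c)$.

Now fix $c>0$ and $\rho\ge0$, set $\varphi=\rho/\bar r$, and let $\nu\to\infty$. By Lemma A.1, $W(\varphi)\ge\Omega(\bar r\sin\varphi)\to\Omega(\rho)$. Also $\bar r\theta\to\sqrt{2tc}$, so $I(\theta+\varphi)\to(\rho+\sqrt{2tc})^2/(2t)$. Hence $\Gamma(\theta)\to\Gamma_\infty(c)$.

The statements about $I(\theta_\star)$ follow from Lemma A.1, since $\Gamma_\infty(c)>0$ exactly when $c<c_\infty$. ∎

**Proof of Theorem 3.1 ii).** Let $0\le\varphi\le\pi/2$, and write $LD(r,s,\varphi)=\max_{\|k\|\le L}\langle k,se_\varphi-re_0\rangle$. The expression in (2) is then convex in $r$ and affine in $k$, which ranges over a compact disc. The minimax theorem gives

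$$W(\varphi)=\max_{\|k\|\le L}\big[j^*(\langle k,e_\varphi\rangle)-j^*(\langle k,e_0\rangle)\big],\qquad j^*(z)\triangleq\sup_{r>0}[zr-j(r)].$$

The derivative of $j^*$ is $\frac12\big(tz+\sqrt{t^2z^2+4\nu t}\big)$, which lies in $[tz_+,\ tz_++\bar r]$. So $j^*(z)-tz_+^2/2$ is nondecreasing and $\bar r$-Lipschitz. Moreover,

$$\langle k,e_\varphi\rangle_+^2-\langle k,e_0\rangle_+^2\le L^2\sin\varphi.$$

Indeed, if $\langle k,e_0\rangle\ge0$, the left side is bounded by a quadratic form in $k$ with eigenvalues $\pm\sin\varphi$. Otherwise $\langle k,e_\varphi\rangle\le L\sin\varphi$. Equality holds at $k=Le_{\pi/4+\varphi/2}$, where $\langle k,e_\varphi\rangle\ge\langle k,e_0\rangle\ge0$. Consequently,

$$0\le W(\varphi)-\frac{L^2t}2\sin\varphi\le L\sqrt{\nu t}\,\varphi.\tag{14}$$

Substituting (14) into (3) and letting $\nu\to0$ gives $\Gamma(\theta)\to\frac{L^2t}2\cos\theta$.

For the critical angle, (3) gives

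$$\frac\pi2-\theta_\star=\inf_{0\le\varphi<\pi/2}\big[\varphi+\arcsin e^{-W(\varphi)/\nu}\big].$$

Let $\varphi_\nu=2\nu\ln(1/\nu)/(L^2t)$. By (14), the bracket at $\varphi_\nu$ is $\varphi_\nu+O(\nu)$. Conversely, fix $\varepsilon\in(0,1)$. If $\varphi\le(1-\varepsilon)\varphi_\nu$ and $\nu$ is small, then (14) gives $e^{-W(\varphi)/\nu}\ge\nu^{1-\varepsilon/2}\ge\varphi_\nu$. So the infimum is at least $(1-\varepsilon)\varphi_\nu$. It follows that $\cos\theta_\star\sim\varphi_\nu$. ∎
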